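\documentclass[review]{elsarticle}
\usepackage{hyperref}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\cF}{\mathcal{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\dd}{\mathrm{d}}

\journal{arXiv}
\begin{document}
\begin{frontmatter}
\title{A short proof of the quantitative uniqueness estimate for stochastic heat equations on the whole Euclidean space}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A short proof is given of the H\"older-type interpolation inequality of Liu, Yang, Zeng and Zhang for the stochastic heat equation on $\R^N$ with bounded adapted potentials, observed at one time on an equidistributed family of balls. It rests on Parseval's identity for Hermite polynomials and the scalar It\^o formula, and uses no cut-off function, gradient estimate or frequency function. The noise coefficient need only be bounded, whereas the original theorem assumes that it is also Lipschitz in space. Observability from the same balls over a set of times of positive measure follows.
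\end{abstract}
\end{frontmatter}

\tableofcontents

\section{Introduction}
A unique continuation theorem says that a solution of a partial differential equation is determined by its restriction to a subdomain. In control theory and in inverse problems one needs a quantitative form of this statement. For parabolic equations, a convenient form is an interpolation inequality. It bounds the energy at time $T$ by a geometric mean of the initial energy and the energy observed on the subdomain at time $T$.

For deterministic heat equations in bounded domains, such inequalities were derived in \cite{PW10,PW13,PWZ} from the parabolic frequency function of \cite{Poon,EFV}. In \cite{BP,Phung}, the method was recast as a comparison of Gaussian-weighted energies at three times. For stochastic parabolic equations, qualitative unique continuation was proved in \cite{Zhang}. In \cite{LY}, L\"u and Yin obtained an estimate at one time in bounded convex domains, again through the frequency function.

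On the whole space, Duan, Wang and Zhang \cite{DWZ} treated the deterministic equation with a bounded potential and an equidistributed observation set. In \cite[Theorem 2.1]{LYZZ}, Liu, Yang, Zeng and Zhang proved the stochastic counterpart, for a noise coefficient in $W^{1,\infty}$. Theirs is the only earlier proof of this theorem known to us. It cuts the solution off around each ball and applies a stochastic frequency inequality. To control the errors from the cut-off, it needs a local energy estimate, a local gradient estimate, and a lower bound for the local energy on a time interval that depends on the solution.

Observability inequalities have been studied alongside these estimates. For stochastic equations in bounded domains, observed on an open set during the whole time interval, they follow from Carleman estimates \cite{TZ,Liu}; the estimate in \cite{Liu} already avoids the gradient of the noise term. Spatial sets that are only measurable were recently treated in \cite{WZ} for deterministic equations with real bounded potentials, and in \cite{LW,LiuWu} for backward stochastic equations on the torus with spatially analytic coefficients.

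The purpose of this paper is to prove \cite[Theorem 2.1]{LYZZ} by a short and elementary argument. The argument needs no spatial regularity of the noise coefficient (see Theorem \ref{main} and Remark \ref{compare}). We expand the Gaussian-weighted energy in Hermite modes and multiply it by a power of the width of the Gaussian. Up to a summable error, the high modes then decrease in time and the low modes increase. So each mode is controlled from one end of a short time interval, which yields a three-time inequality. Adding these inequalities over the centers of the balls gives the theorem.

The ingredients have deterministic precedents. Lemma \ref{short} is a mean-square version of a convexity inequality of Agmon and Nirenberg \cite{AN} for abstract differential inequalities (see also \cite{Goldstein}). Splitting the spectrum to study such inequalities goes back to Lax \cite{Lax} and Cohen and Lees \cite{CL}. Hermite expansions were used for parabolic unique continuation in \cite{Esc,KT}, and more recently in \cite{WZ}. The passage from three times to an observation at one time is that of Bardos and Phung \cite{BP}; see \cite[Section 2.1]{Phung}. What we add is to split the second moments of the Hermite coefficients, where the It\^o correction is as harmless as a bounded potential, and to sum uncut Gaussians instead of localizing.

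The paper is arranged as follows. Section 2 states the results, and Section 3 proves the three-time inequality. Theorem \ref{main} is proved in Section 4, and the observability inequality in Section 5. Section 6 comments on the method.

\section{Problem formulation and main result}
Let $(\Omega,\cF,\F,\bP)$, $\F=\{\cF_t\}_{t\ge0}$, be a complete filtered probability space carrying a one-dimensional standard $\F$-Brownian motion $W$. The subscript $\F$ on a function space indicates adapted processes, and the subscript $\cF_0$ indicates $\cF_0$-measurable random variables. All functions are real-valued. The inner product and norm of $L^2(\R^N)$ are written $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$.

The equation under study is
\begin{equation}\label{eq}
\left\{\begin{array}{ll}
\dd\varphi-\Delta\varphi\,\dd t=a\varphi\,\dd t+b\varphi\,\dd W(t) &\text{in }\R^N\times(0,+\infty),\\
\varphi(0)=\varphi_0 &\text{in }\R^N,
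\end{array}\right.
\end{equation}
with $\varphi_0\in L^2_{\cF_0}(\Omega;L^2(\R^N))$ and $a,b\in L^\infty_\F(0,+\infty;L^\infty(\R^N))$. We write $\|\cdot\|_\infty$ for the essential supremum in all variables, and set
\[
M:=2\|a\|_\infty+\|b\|_\infty^2 .
\]

We use the standard well-posedness theory (see \cite[Chapter 3]{LZ}). For each $T>0$, equation \eqref{eq} has a unique solution in $L^2_\F(\Omega;C([0,T];L^2(\R^N)))\cap L^2_\F(0,T;H^1(\R^N))$, and
\begin{equation}\label{mild}
\varphi(t)=e^{t\Delta}\varphi_0+\int_0^te^{(t-s)\Delta}(a\varphi)(s)\,\dd s+\int_0^te^{(t-s)\Delta}(b\varphi)(s)\,\dd W(s).
\end{equation}
The energy identity $\frac{\dd}{\dd t}\E\|\varphi\|^2=-2\E\|\nabla\varphi\|^2+\E\langle(2a+b^2)\varphi,\varphi\rangle$ gives
\begin{equation}\label{energy}
\E\|\varphi(t)\|^2\le e^{M(t-s)}\,\E\|\varphi(s)\|^2\qquad\text{for }0\le s\le t.
\end{equation}

Let $B_r(x_0)$ be the closed ball with center $x_0$ and radius $r$, and let $Q_R(x_0):=x_0+[-R,R]^N$.

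\begin{theorem}\label{main}
Let $0<r<R<+\infty$. Suppose that the cubes $Q_R(x_i)$, $i\ge1$, cover $\R^N$ and have pairwise disjoint interiors. Let $\omega\subset\R^N$ be a measurable set containing every $B_r(x_i)$. Then there is $\theta=\theta(N,r,R)\in(0,1)$ such that, for all $T>0$, all $a,b\in L^\infty_\F(0,+\infty;L^\infty(\R^N))$ and all $\varphi_0\in L^2_{\cF_0}(\Omega;L^2(\R^N))$, the solution of \eqref{eq} satisfies
\begin{equation}\label{interp}
\begin{split}
\E\int_{\R^N}|\varphi(x,T)|^2\dd x\le{}& e^{1+T^{-1}+MT+M^{2/3}}
\left(\E\int_{\R^N}|\varphi_0(x)|^2\dd x\right)^{\theta}\\
&\times\left(\E\int_\omega|\varphi(x,T)|^2\dd x\right)^{1-\theta}.
\end{split}
\end{equation}
\end{theorem}

\begin{corollary}\label{obs}
In the setting of Theorem \ref{main}, let $E\subset(0,T)$ be a measurable set of positive measure. There are constants $C=C(N,r,R)$ and $\widetilde C=\widetilde C(N,r,R,E)$ such that every solution of \eqref{eq} satisfies
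\[
\E\int_{\R^N}|\varphi(x,T)|^2\dd x\le e^{\widetilde C+MT+CM^{2/3}}\,\E\int_{\omega\times E}|\varphi(x,t)|^2\dd x\,\dd t .
\]
\end{corollary}

\begin{remark}\label{compare}
Theorem 2.1 of \cite{LYZZ} assumes in addition that $\omega$ is a union of open sets $\omega_i$ with $B_r(x_i)\subset\omega_i\subset B_R(x_i)$, and that $\beta:=\|b\|_{L^\infty_\F(0,+\infty;W^{1,\infty}(\R^N))}$ is finite. With the dimension fixed, it asserts \eqref{interp} with $\theta=\theta(r,R)$ and the factor
\[
\exp\Big(C(R)\big(T^{-1}+T+T(\|a\|_\infty+\beta^2)+\|a\|_\infty^{2/3}+\beta^2+1\big)\Big).
\]
Since $M\le2(\|a\|_\infty+\beta^2)$ and $M^{2/3}\le2\|a\|_\infty^{2/3}+\beta^2+1$, Theorem \ref{main} implies that statement with $C(R)=2$. In the same way, Corollary \ref{obs} implies \cite[Corollary 2.2]{LYZZ}.
\end{remark}

\section{Preliminary lemmas}
Fix $T>0$, $\lambda>0$, $x_0\in\R^N$ and a solution $\varphi$ of \eqref{eq}. We show that
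\begin{equation}\label{H}
H(\tau):=\E\int_{\R^N}|\varphi(x,T+\lambda-\tau)|^2e^{-\frac{|x-x_0|^2}{4\tau}}\dd x,\qquad \lambda\le\tau\le T+\lambda,
\end{equation}
is almost logarithmically convex as a function of $\ln\tau$.

Let $G_\tau(x):=(4\pi\tau)^{-N/2}e^{-|x-x_0|^2/(4\tau)}$. For a multi-index $\alpha$, the Hermite polynomial $h_\alpha$ is defined by $\partial^\alpha e^{-|y|^2/2}=(-1)^{|\alpha|}h_\alpha(y)e^{-|y|^2/2}$. The functions $h_\alpha/\sqrt{\alpha!}$ form an orthonormal basis of $L^2$ of the standard Gaussian measure on $\R^N$ (see \cite[Chapter V]{Szego} and take tensor products). With $y=(x-x_0)/\sqrt{2\tau}$, Parseval's identity becomes
\begin{equation}\label{parseval}
\sum_{\alpha}\frac{(2\tau)^{|\alpha|}}{\alpha!}\langle f,\partial^\alpha G_\tau\rangle^2=\int_{\R^N}f^2G_\tau\,\dd x\qquad\text{for }f\in L^2(\R^N).
\end{equation}

\begin{lemma}\label{short}
If $\lambda\le\tau_1<\tau_2\le T+\lambda$ and $M(\tau_2-\tau_1)\le1/2$, then
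\[
H(\sqrt{\tau_1\tau_2})^2\le16\,H(\tau_1)H(\tau_2).
\]
\end{lemma}

\begin{proof}
Write $\tau=\tau(t):=T+\lambda-t$ for $t\in[0,T]$. For an $L^2(\R^N)$-valued process $f$, put $f_\alpha(t):=\langle f(t),\partial^\alpha G_{\tau(t)}\rangle$. The heat semigroup is self-adjoint, and $e^{(t-s)\Delta}\partial^\alpha G_{\tau(t)}=\partial^\alpha G_{\tau(s)}$ for $s\le t$. Pairing \eqref{mild} with $\partial^\alpha G_{\tau(t)}$ therefore gives the scalar equation
\begin{equation}\label{scalar}
\dd\varphi_\alpha=(a\varphi)_\alpha\,\dd t+(b\varphi)_\alpha\,\dd W(t).
\end{equation}
Its coefficients are square integrable, because $\tau\ge\lambda>0$.

Fix $p\in\R$ and set
\[
w_\alpha(t):=\tau^{-p}\frac{(2\tau)^{|\alpha|}}{\alpha!},\qquad
y_\alpha(t):=w_\alpha(t)\,\E\varphi_\alpha(t)^2,\qquad Z(t):=\sum_\alpha y_\alpha(t).
\]
By \eqref{parseval}, $Z(t)=(4\pi)^{-N/2}\tau^{-p-N/2}H(\tau)$; in particular, $Z$ is bounded on $[0,T]$. By \eqref{scalar} and the It\^o formula, $y_\alpha$ is absolutely continuous and
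\begin{equation}\label{ode}
y_\alpha'=\frac{p-|\alpha|}{\tau}\,y_\alpha+e_\alpha,\qquad
e_\alpha:=w_\alpha\,\E\big[2\varphi_\alpha(a\varphi)_\alpha+(b\varphi)_\alpha^2\big].
\end{equation}
Applied to $a\varphi$ and $b\varphi$, identity \eqref{parseval} shows that, for almost every $t$,
\[
\sum_\alpha w_\alpha\E(a\varphi)_\alpha^2\le\|a\|_\infty^2Z,\qquad
\sum_\alpha w_\alpha\E(b\varphi)_\alpha^2\le\|b\|_\infty^2Z.
\]
Hence, by the Cauchy--Schwarz inequality,
\begin{equation}\label{error}
\sum_\alpha|e_\alpha|\le MZ .
\end{equation}

Let $t_-:=T+\lambda-\tau_2$, $t_+:=T+\lambda-\tau_1$ and $t\in[t_-,t_+]$. If $|\alpha|\ge p$, then $y_\alpha'\le|e_\alpha|$, and we integrate over $(t_-,t)$. If $|\alpha|<p$, then $y_\alpha'\ge-|e_\alpha|$, and we integrate over $(t,t_+)$. In both cases
\[
y_\alpha(t)\le y_\alpha(t_-)+y_\alpha(t_+)+\int_{t_-}^{t_+}|e_\alpha(s)|\,\dd s .
\]
Summing over $\alpha$, and using \eqref{error} and $M(t_+-t_-)\le1/2$, we get
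\[
\sup_{[t_-,t_+]}Z\le Z(t_-)+Z(t_+)+\frac12\sup_{[t_-,t_+]}Z .
\]
Thus $Z(t)\le2Z(t_-)+2Z(t_+)$. At the time when $\tau(t)=\sqrt{\tau_1\tau_2}$, this reads
\[
H(\sqrt{\tau_1\tau_2})\le2\kappa H(\tau_1)+2\kappa^{-1}H(\tau_2),\qquad
\kappa:=(\tau_2/\tau_1)^{p/2+N/4}.
\]
As $p$ runs through $\R$, $\kappa$ takes every positive value. The infimum of the right-hand side is $4\sqrt{H(\tau_1)H(\tau_2)}$.
\end{proof}

A longer interval is handled by subdividing it.

\begin{lemma}\label{long}
If $\lambda\le\tau_1<\tau_2\le T+\lambda$ and $n$ is a positive integer with $n\ge2M\tau_2\ln(\tau_2/\tau_1)$, then
\[
H(\sqrt{\tau_1\tau_2})^2\le16^{n^2}H(\tau_1)H(\tau_2).
\]
\end{lemma}

\begin{proof}
For integers $|j|\le n$, let $\sigma_j:=\sqrt{\tau_1\tau_2}\,(\tau_2/\tau_1)^{j/(2n)}$ and $u_j:=4^{j^2}H(\sigma_j)$. The claim is that $u_0^2\le u_{-n}u_n$, so we may assume $u_0>0$. For $|j|<n$,
\[
M(\sigma_{j+1}-\sigma_{j-1})\le M\sigma_{j+1}\ln\frac{\sigma_{j+1}}{\sigma_{j-1}}\le\frac{M\tau_2}{n}\ln\frac{\tau_2}{\tau_1}\le\frac12 .
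\]
Since $(j-1)^2+(j+1)^2=2j^2+2$, Lemma \ref{short} gives $u_j^2\le u_{j-1}u_{j+1}$. By induction outward from $j=0$, all the $u_j$ are positive. The sequence $\ln u_j$ is then convex, and the claim follows.
\end{proof}

\section{Proof of Theorem \ref{main}}
Set
\[
X:=\E\|\varphi(T)\|^2,\qquad A:=e^{MT}\E\|\varphi_0\|^2,\qquad B:=\E\int_\omega|\varphi(x,T)|^2\dd x,
\]
so that $B\le X\le A$ by \eqref{energy}. Set also
\[
\Lambda:=1+T^{-1}+M^{2/3},\qquad L:=8NR^2/r^2>8 .
\]

\textbf{Step 1}. We estimate the weight $\rho_\tau(x):=\sum_{i\ge1}e^{-|x-x_i|^2/(4\tau)}$, which increases with $\tau$. For $y\in Q_R(x_i)$ we have $|x-y|^2\le2|x-x_i|^2+2NR^2$. Averaging over each cube and summing, we obtain
\[
\rho_1(x)\le\frac{e^{NR^2/4}}{(2R)^N}\int_{\R^N}e^{-|x-y|^2/8}\,\dd y=:K .
\]
The constant $K$ depends only on $N$ and $R$, and $K\ge\rho_1(x_1)\ge1$. Every point lies within distance $\sqrt NR$ of some $x_i$, so
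\begin{equation}\label{rho1}
e^{-NR^2/(4\tau)}\le\rho_\tau\le K\quad\text{in }\R^N,\qquad 0<\tau\le1 .
\end{equation}
A point outside $\omega$ is at distance at least $r$ from every $x_i$, so
\begin{equation}\label{rho2}
\rho_\tau\le e^{-r^2/(8\tau)}\rho_{2\tau}\le Ke^{-r^2/(8\tau)}\quad\text{in }\R^N\setminus\omega,\qquad 0<\tau\le1/2 .
\end{equation}

\textbf{Step 2}. We sum the three-time inequality over the centers. Let $0<\lambda\le1/(L^2\Lambda)$. Then $L^2\lambda\le\min\{1,T\}$. Also $ML^2\lambda\le\sqrt\Lambda$, because $M\le\Lambda^{3/2}$. Hence Lemma \ref{long} applies, for each center $x_0=x_i$, with
\[
\tau_1=\lambda,\qquad\tau_2=L^2\lambda,\qquad n=\lceil4\sqrt\Lambda\,\ln L\rceil\le5\sqrt\Lambda\,\ln L .
\]
The sum over $i$ of the corresponding functions \eqref{H} is
\[
S(\tau):=\E\int_{\R^N}|\varphi(x,T+\lambda-\tau)|^2\rho_\tau(x)\,\dd x .
\]
Take square roots in Lemma \ref{long}, sum over $i$, and use the Cauchy--Schwarz inequality. Since $25\ln16<70$, this gives
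\begin{equation}\label{three}
S(L\lambda)^2\le e^{70(\ln L)^2\Lambda}\,S(\lambda)\,S(L^2\lambda).
\end{equation}
Put $\mu:=r^2/(16\lambda)=NR^2/(2L\lambda)$. By \eqref{rho1}, \eqref{rho2}, \eqref{energy} and $ML\lambda\le\Lambda$,
\[
S(L\lambda)\ge e^{-\mu/2-\Lambda}X,\qquad
S(\lambda)\le K\big(B+e^{-2\mu}X\big),\qquad
S(L^2\lambda)\le KA .
\]
Let $C_1:=70(\ln L)^2+2\ln K+2$ and $C_2:=r^2L^2/16$. The restriction on $\lambda$ is equivalent to $\mu\ge C_2\Lambda$. Thus \eqref{three} yields
\begin{equation}\label{mu}
X^2\le e^{C_1\Lambda}A\big(e^{\mu}B+e^{-\mu}X\big)\qquad\text{for every }\mu\ge C_2\Lambda .
\end{equation}

\textbf{Step 3}. We choose $\mu$. If $B=0$, letting $\mu\to+\infty$ in \eqref{mu} gives $X=0$. If $B>0$, the choice $\mu=C_2\Lambda+\frac12\ln(X/B)$ gives $X^2\le2e^{(C_1+C_2)\Lambda}A\sqrt{XB}$. In either case,
\begin{equation}\label{cubic}
X^3\le e^{C_0\Lambda}A^2B,\qquad C_0:=2(C_1+C_2+1)>3,
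\end{equation}
and $C_0$ depends only on $N$, $r$ and $R$. Multiplying \eqref{cubic} by the inequality $X^{C_0-3}\le A^{C_0-3}$ and taking the $C_0$-th root, we arrive at
\[
X\le e^{\Lambda}A^{1-1/C_0}B^{1/C_0}.
\]
This proves \eqref{interp} with $\theta:=1-1/C_0$. \qed

\section{Proof of Corollary \ref{obs}}
We use the density-point argument of \cite{PW13}, in multiplicative form. Put
\[
f(t):=e^{-Mt}\E\|\varphi(t)\|^2,\qquad g(t):=\E\int_\omega|\varphi(x,t)|^2\dd x,
\]
and let $I:=\int_Eg(t)\,\dd t$ and $D:=e^{C_0(1+M^{2/3})}$. By \eqref{energy}, $f$ is nonincreasing. Applying \eqref{cubic} to the equation started at time $s$, we have
\begin{equation}\label{st}
f(t)^3\le De^{C_0/(t-s)}f(s)^2g(t)\qquad\text{for }0\le s<t\le T .
\end{equation}

Let $l\in E$ be a density point of $E$. Choose $d>0$, depending only on $E$, such that $l+d\le\sup E$ and $|(l,l+s)\setminus E|\le s/10$ for $0<s\le d$. For $m\ge0$, define
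\[
l_m:=l+(4/5)^md,\qquad d_m:=l_m-l_{m+1}=(l_m-l)/5 .
\]
The set $E_m:=E\cap(l_{m+1}+d_m/4,\,l_m)$ has measure at least $3d_m/4-d_m/2=d_m/4$. Take $s=l_{m+1}$ in \eqref{st} and average over $t\in E_m$. With $c:=20(C_0+1)/d$, we find
\[
f(l_m)^3\le\frac4{d_m}e^{4C_0/d_m}DI\,f(l_{m+1})^2\le e^{c(5/4)^m}DI\,f(l_{m+1})^2 .
\]
Taking cube roots and iterating $k$ times gives
\[
f(T)\le f(l_0)\le\exp\Big(\frac c3\sum_{m=0}^{k-1}(5/6)^m\Big)(DI)^{1-(2/3)^k}f(0)^{(2/3)^k}.
\]
Letting $k\to\infty$, we obtain $f(T)\le e^{2c}DI$. This is the assertion, with $C=C_0$ and $\widetilde C=2c+C_0$. \qed

\section{Further comments}

\subsection{Dependence on the potentials}
The frequency function method applies the It\^o formula to $\int|\nabla\varphi|^2G_\tau\,\dd x$. The correction term contains $\nabla(b\varphi)$, which explains the hypothesis $b\in W^{1,\infty}$ in \cite{LYZZ}. In \eqref{ode}, only the sign of $p-|\alpha|$ is used. The correction terms are therefore never multiplied by the degree $|\alpha|$, and Parseval's identity sums them to at most $\|b\|_\infty^2Z$.

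The exponent $2/3$ can also be read off from the proof. For fixed $L$ and a time interval of length $h$, the subdivision in Lemma \ref{long} costs $e^{C(1+M^2h^2)}$, and removing the Gaussian weights costs $e^{C/h}$. The two costs balance when $h$ is of order $M^{-2/3}$.

\subsection{Scope of the method}
Equation \eqref{scalar} uses that the principal part is the Laplacian on all of $\R^N$, and \eqref{rho2} uses that $\omega$ contains the balls $B_r(x_i)$. We make no claim for domains with boundary, for variable principal coefficients, or for thick sets without interior such as those in \cite{WZ}.

\end{document}
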